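# A Fixed Design Is Nearly Optimal for Ranking and Selection with Covariates, Whatever the Population

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking and selection with covariates (R&S-C) uses off-line simulation to build a policy that gives a random individual a nearly best alternative with probability at least $1-\alpha$. Under the linear model, it has been open how to choose the design and the sample size for a given population, and whether sequential sampling can do substantially better. We answer both questions, in the worst case over the means, for every covariate distribution with a finite logarithmic moment, every compact design region, and heteroscedastic errors. We introduce a convex design criterion, the expected logarithm of the factor by which the estimation error exceeds its tolerance. Its minimizer nearly solves the nonconvex design problem and also yields a lower bound for all sequential procedures. With $k$ alternatives, the resulting fixed design matches the best sequential procedure up to a rounding cost and a factor $O(\varepsilon^{-5}\log^3(k/\varepsilon))$. This factor does not depend on the dimension, the population, the design region, the variances, or $\alpha$. The comparison allows a factor $1-\varepsilon$ in the error probability, and a further factor 2 if $k\ge3$ and the variance functions differ. We prove that some slack in the error probability is unavoidable. The results extend to unknown variances and to the expected opportunity cost.

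## 1. Introduction

Ranking and selection (R&S) procedures spend simulation samples to find the best of $k$ alternatives. Often the best alternative depends on an individual's covariates, as the benefit of a drug depends on a patient's age and risk factors. The output must then be a policy. Shen et al. (2021) formulated this problem as ranking and selection with covariates (R&S-C). They modeled each mean as a linear function of $d$ covariates, and required that a random individual receive a nearly best alternative with probability at least $1-\alpha$. Their two-stage procedures deliver this guarantee for any given set of design points.

The guarantee refers to a population, so its cost should depend on that population. A clinic may record hundreds of risk factors, most of them rare. A 95% guarantee allows the experimenter to give up on a few patients who are very expensive to serve. Deciding who they are, and where to simulate for everyone else, is a nonconvex problem.

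Shen et al. (2021) left two questions open. How should the design and the sample size be chosen together (their §3.1 and §7.1)? Is there anything to gain from sequential sampling (their §4)? We answer both. We measure cost in the worst case over the means, as is customary with an indifference zone, but we take no worst case over populations. The upper and lower bounds match for each covariate distribution separately.

### 1.1. Main Contributions

First, we introduce a convex design criterion, whose minimizers we call *log-optimal*. If any design of size $n$ has error bound $\alpha$, then the log-optimal design of size $n/\varepsilon$ has error bound at most $\alpha/(1-\varepsilon)$ (Theorem 1).

Second, we prove that this fixed design is nearly optimal among all sequential procedures with arbitrary selection rules (Theorem 3). This is our main result. It identifies the sample complexity of each linear R&S-C problem with the value of an explicit design problem. The loss consists of a factor polylogarithmic in $k$, a slack in $\alpha$, and $O(kd)$ samples for rounding. A two-stage version handles unknown variances (Theorem 4).

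Third, we construct a nearly least favorable prior for each population (Theorem 5). Under this prior, the optimality condition of the design limits the information that any sample can bring to the individuals at risk. The same argument determines the minimax expected opportunity cost for each population (Theorem 6).

Lastly, we show that the slack in $\alpha$ cannot be removed. At exactly the same $\alpha$, sequential sampling can save an unbounded factor, even with two alternatives (Theorem 7).

### 1.2. Related Literature

Work on R&S-C after Shen et al. (2021) has treated high-dimensional and nonlinear models (Li et al. 2018), asymptotically optimal allocations over finitely many contexts (Cakmak et al. 2022, Du et al. 2024), and policies that require no parametric model (Keslin et al. 2025). Ding et al. (2026) give stopping rules whose validity does not depend on the sampling rule. Azriel et al. (2021) optimize treatment allocation for the regret of a regression-based rule. To our knowledge, none of these works gives a finite-sample lower bound for all procedures that is matched for each population.

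The closest results concern linear bandits. Li et al. (2022) obtain instance-optimal bounds when contexts arrive at random. Brunskill et al. (2026) let the experimenter choose the contexts, and bound the opportunity cost by the value of a convex design problem. Their upper bound depends on the population, but their lower bound is a worst case over populations. Maiti et al. (2026) determine the cost of selecting a single good arm with a fixed design. They show that sequential sampling can reduce it by a factor polynomial in the dimension. Theorem 3 shows that, for fixed $k$ and fixed slack, R&S-C has no such gain.

Several of our tools have precedents. Lemma 1 is an equivalence theorem in the style of Kiefer and Wolfowitz (1960). The average logarithm of the prediction variance belongs to the family of criteria of Dette and O'Brien (1999). The proof of Theorem 1 resembles the proof that maximizing a sum of logarithmic utilities gives a core allocation (Fain et al. 2016). Maiti et al. (2026) use a normal prior shaped by a fixed design to bound the performance of that same design. Averaging coordinatewise testing bounds to handle adaptive sampling appears in Arias-Castro et al. (2013). Our rounding step is the barrier argument of Batson et al. (2012); see also Allen-Zhu et al. (2021).

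We formulate the problem in §2 and introduce the design in §3. The procedures and the main theorem are in §4. We present the lower bound in §5 and the necessity of the slack in §6, and conclude in §7. All proofs are in the e-companion, which follows the references.

## 2. Problem Formulation

There are $k\ge2$ alternatives with means $\mu_i(x)=x^\top\beta_i$, where $\beta=(\beta_1,\ldots,\beta_k)\in(\mathbb R^d)^k$ is unknown. An individual has random covariates $X\in\mathbb R^d$ with a known distribution. Simulation may be run at any point of a design region $\Theta\subset\mathbb R^d$.

**Assumption 1.** The set $\Theta$ is compact and spans $\mathbb R^d$. The distribution of $X$ is not concentrated on a proper linear subspace, and $\mathbb E\log(1+\|X\|)<\infty$. A sample of alternative $i$ at $z\in\Theta$ equals $z^\top\beta_i$ plus an independent $\mathcal N(0,\sigma_i^2(z))$ error, where $\sigma_i$ is positive and continuous.

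Assumption 1 holds throughout, and the variances are known except in §4.3. If $\Theta$ is the support of $X$, as in Shen et al. (2021), the conditions on $X$ follow from those on $\Theta$. The covariates may be arbitrary basis functions of the raw features.

### 2.1. Procedures and Sample Complexity

A *sequential procedure* chooses an alternative and a point of $\Theta$ at each step, using the past samples and possibly randomization. It stops after $T$ samples and returns a policy $\hat\imath(\cdot)$. Its *size* is $\sup_\beta\mathbb E_\beta T$. A *fixed procedure* uses a deterministic list of alternatives and points, followed by any selection rule.

Given an indifference-zone parameter $\delta>0$, the probability of incorrect selection is
$$\mathrm{PICS}(\beta):=\mathbb P_\beta\Big\{\max_i\mu_i(X)-\mu_{\hat\imath(X)}(X)\ge\delta\Big\},$$
where $X$ is independent of the experiment. This is $1-\mathrm{PCS}_{\mathrm E}$ in the notation of Shen et al. (2021). Let $n_{\rm seq}(\alpha)$ be the infimum of the sizes of sequential procedures with $\sup_\beta\mathrm{PICS}(\beta)\le\alpha$. Define $n_{\rm fix}(\alpha)$ likewise for fixed procedures.

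### 2.2. The Design Problem

A *design* $\xi=(\xi_1,\ldots,\xi_k)$ consists of $k$ finitely supported nonnegative measures on $\Theta$. Its size is $|\xi|=\sum_i\xi_i(\Theta)$. Its information matrices and prediction variances are
$$M_i=\sum_z\xi_i(z)\frac{zz^\top}{\sigma_i^2(z)},\qquad s_i^2(x)=\sup_u\,\{2u^\top x-u^\top M_iu\}.$$
The design is *nonsingular* if every $M_i$ is, and then $s_i^2(x)=x^\top M_i^{-1}x$.

Let $Z_1,\ldots,Z_k$ be independent standard normal variables, independent of $X$. Define
$$D(x)=\max_i s_i(x)|Z_i|,\qquad r(x)=\mathbb P\{D(x)\ge\delta/2\},\qquad R(\xi)=\mathbb E\,r(X).$$
The variable $D(x)$ represents the largest least-squares error at $x$. Selecting the largest fitted mean is correct whenever that error is below $\delta/2$, so $R(\xi)$ bounds the PICS. The design problem is
$$N^\circ(\alpha):=\inf\{|\xi|:\ \xi\text{ nonsingular},\ R(\xi)\le\alpha\}.\tag{1}$$
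It is a known-variance counterpart of the program in §7.1 of Shen et al. (2021). It is nonconvex because $r(x)$ levels off as the prediction variances grow.

## 3. Log-Optimal Designs and the Equivalence Lemma

Write $\log_+=\max\{\log,0\}$ and define
$$\Psi(\xi):=\mathbb E\log_+\frac{2D(X)}{\delta}.$$
A *log-optimal design* $\xi^N$ minimizes $\Psi$ among designs of size $N$. The link with (1) is that the derivative of $\Psi(t\xi)$ with respect to $\log t$ is $-R(t\xi)/2$.

For a nonsingular design and $x\ne0$, let
$$w_i(x)=\mathbb P\{s_i(x)|Z_i|=D(x)\ge\delta/2\},\qquad a_i(x,z)=\frac{(z^\top M_i^{-1}x)^2}{\sigma_i^2(z)\,s_i^2(x)}.$$
Set both to zero at $x=0$. Since $\sum_iw_i(x)=r(x)$, the weights $w_i(x)$ divide the risk at $x$ among the alternatives. The quantity $a_i(x,z)$ measures the information about $\mu_i(x)$ in one sample at $z$, relative to the whole design. The value of that sample to the population is
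$$g_i(z):=\mathbb E[w_i(X)\,a_i(X,z)].$$

**Lemma 1 (Equivalence Lemma).** *The criterion $\Psi$ is convex, and a log-optimal design exists for each $N>0$. A design $\xi$ of size $N$ is log-optimal if and only if it is nonsingular and*
$$g_i(z)\le R(\xi)/N\quad\text{for all $i$ and all }z\in\Theta.\tag{2}$$

If the functions $\sigma_1,\ldots,\sigma_k$ coincide, convexity allows us to take $\xi^N_1=\cdots=\xi^N_k$, and we always do so.

**Theorem 1.** *Every design $\xi'$ satisfies*
$$R(\xi')\ge\Big(1-\frac{|\xi'|}{N}\Big)R(\xi^N).$$

Thus a convex program solves (1) up to a factor $1/\varepsilon$ in the size and a factor $1/(1-\varepsilon)$ in the error.

**Remark 1.** The proofs of Theorems 1 and 5 use optimality only through (2). If a computed design satisfies (2) with $2R(\xi)/N$ on the right, both theorems hold for it with the competitor's size doubled. Condition (2) therefore serves as a certificate.

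**Remark 2.** Classical designs can be far from optimal. Let $X=(1,X_2,\ldots,X_d)^\top$ with independent $X_j\sim\mathrm{Bernoulli}(2^{-j})$, let $\Theta$ be its support, and let all variances equal $\sigma^2$. The uniform design on $\Theta$ is D- and G-optimal (Shen et al. 2021). It has $s_i^2(x)=kd\sigma^2/N$ on all of $\Theta$, so its required size grows linearly in $d$. However, with probability at least $1-\alpha/2$, all $X_j$ with $j>\lceil\log_2(2/\alpha)\rceil$ vanish. Hence $N^\circ(\alpha)$ is bounded uniformly in $d$.

## 4. Selection Procedures

We use two constants:
$$(\kappa,\gamma)=\begin{cases}(1-1/k,\ 1),&\text{if $k=2$ or the functions $\sigma_1,\ldots,\sigma_k$ coincide},\\ (1,\ 2),&\text{otherwise.}\end{cases}$$
In both cases $\kappa/\gamma\ge1/2$.

### 4.1. The Procedure and Statistical Validity

The next lemma converts a design into whole numbers of samples.

**Lemma 2.** *If $M_i$ is nonsingular, one can choose $\lceil2\xi_i(\Theta)\rceil+2d$ points $z_t$ from the support of $\xi_i$, with repetition, such that $\sum_tz_tz_t^\top/\sigma_i^2(z_t)\succeq M_i$.*

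**Procedure LD.**

- **Setup:** Specify $\alpha\in(0,1)$ and $\delta>0$.
- **Design:** Compute $\xi^N$ for $N=kd,\,2kd,\,4kd,\ldots$ and stop at the first $N$ with $\kappa R(\xi^N)\le\alpha$.
- **Sampling:** Sample each alternative at the points given by Lemma 2. Use the same points for all alternatives if their variance functions coincide.
- **Selection:** Compute the weighted least-squares estimators $\hat\beta_i$ with weights $1/\sigma_i^2(z)$. Return $\hat\imath(x)=\arg\max_ix^\top\hat\beta_i$.

**Theorem 2.** *Procedure LD terminates and satisfies $\mathrm{PICS}(\beta)\le\alpha$ for all $\beta$.*

### 4.2. Comparison with All Sequential Procedures

For $\varepsilon\in(0,1)$, set
$$\vartheta=\frac{\varepsilon}{10},\qquad H=17\sqrt{2\log(k/\vartheta)},\qquad\lambda=\frac{4H^2}{\vartheta},\qquad K=\frac{144H^6}{\vartheta^5}.\tag{3}$$
Then $K=O(\varepsilon^{-5}\log^3(k/\varepsilon))$, and $K$ depends only on $k$ and $\varepsilon$. Let $n_{\rm LD}(\alpha)$ be the sample size of Procedure LD.

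**Theorem 3.** *For every problem satisfying Assumption 1 and all $\alpha,\varepsilon\in(0,1)$,*
$$n_{\rm seq}(\alpha)\ \le\ n_{\rm fix}(\alpha)\ \le\ n_{\rm LD}(\alpha)\ \le\ 10K\,n_{\rm seq}\Big(\frac{(1-\varepsilon)\alpha}{\gamma}\Big)+5kd.\tag{4}$$
*Moreover, for a universal constant $c>0$,*
$$\frac{c\,N^\circ(3\alpha)}{\log^3k}\ \le\ n_{\rm seq}(\alpha)\ \le\ 2N^\circ(\alpha)+3kd.\tag{5}$$

The additive terms pay for rounding. For comparison, the first stage of either procedure of Shen et al. (2021) takes at least $2kd$ samples.

**Remark 3.** Some growth of $K$ with $k$ is necessary. When $d=1$ and $X\equiv1$, fixed designs need order $k\log k$ samples, whereas median elimination needs order $k$ (Even-Dar et al. 2002, Maiti et al. 2026). The numerical constants in (3) are large, and we have not tried to optimize them. Theorem 3 also concerns only the worst case over $\beta$. On easy configurations a sequential procedure may stop much earlier.

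### 4.3. Handling Unknown Variances

Suppose that each $\sigma_i$ is constant or that $\Theta$ is finite. There are then $J$ unknown variances, with $J=k$ or $J=k|\Theta|$, respectively.

**Procedure LD$^+$.**

- **Setup:** Specify $\alpha,\varepsilon\in(0,1)$ and $\delta>0$. Let $\nu=\lceil16\log(J/(\varepsilon\alpha))\rceil$.
- **First-stage Sampling:** For each unknown variance, compute a sample variance $S^2$ from $\nu+1$ replications at one point, and set $\hat\sigma^2=2S^2$.
- **Second-stage Sampling and Selection:** Run Procedure LD on fresh samples, with variances $\hat\sigma^2$ and target $(1-\varepsilon)\alpha$.

**Theorem 4.** *Procedure LD$^+$ satisfies $\mathrm{PICS}(\beta)\le\alpha$ for all means and variances. Take $\gamma=1$ if $k=2$ and $\gamma=2$ otherwise. Its expected sample size is at most*
$$50K\,n_{\rm seq}\big((1-\varepsilon)^2\alpha/\gamma\big)+5kd+J(\nu+1),$$
*where $n_{\rm seq}$ refers to procedures that know the true variances.*

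## 5. Least Favorable Prior

Shen et al. (2021) study the generalized slippage configuration, in which one alternative leads by $\delta$ everywhere. That configuration cannot reveal the cost of the covariates, because a procedure that expects it needs only one design point. We use random configurations instead, whose mean surfaces cross at the scale of the log-optimal design's estimation errors.

**Theorem 5.** *Let $M_1,\ldots,M_k$ be the information matrices of $\xi^N$, and let $\lambda$ and $K$ be as in (3). Draw $\beta_i\sim\mathcal N(0,\lambda^2M_i^{-1})$ independently. Every sequential procedure of size at most $N/K$ satisfies*
$$\mathbb E\,\mathrm{PICS}(\beta)\ \ge\ (1-\varepsilon)\frac{\kappa}{\gamma}R(\xi^N).$$

The proof treats each individual $x$ as a conventional R&S problem. In that problem, a sample of alternative $i$ at $z$ carries information proportional to $a_i(x,z)$. By (2), every sample has small value when averaged over the individuals at risk. This remains true however the sample was chosen, which is why the bound covers sequential procedures.

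The argument also applies to the expected opportunity cost, $\mathbb E_\beta[\max_i\mu_i(X)-\mu_{\hat\imath(X)}(X)]$. Let $\mathrm{EOC}^*(n)$ be its minimax value over sequential procedures of size at most $n$.

**Theorem 6.** *Suppose that $\mathbb E\|X\|<\infty$, and let $V=\min_{|\xi|=1}\mathbb E\,D(X)$, which is the value of a convex program. For a universal $c>0$ and all $n\ge6kd$,*
$$\frac{cV}{\sqrt{n\log^3k}}\ \le\ \mathrm{EOC}^*(n)\ \le\ \frac{4V}{\sqrt n}.$$
*A fixed procedure achieves the upper bound.*

## 6. Necessity of the Slack

One might hope to take $\varepsilon=0$ in (4) and keep a bounded factor. This is impossible, and the factor must grow as a power of $1/\varepsilon$.

**Theorem 7.** *There is a universal $c>0$ with the following property. Let $\alpha\in(0,1/4]$, let $b\ge2$ be an integer, and let $\varepsilon=1/(64b^5)$. Then there is a problem with $k=2$, a common constant variance, and $\Theta$ equal to the support of $X$, such that*
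$$n_{\rm fix}(\alpha)\ \ge\ c\,\varepsilon^{-1/5}\big[n_{\rm seq}((1-\varepsilon)\alpha)+kd\big].$$
*In particular, $n_{\rm fix}(\alpha)/n_{\rm seq}(\alpha)$ is unbounded over two-alternative problems.*

In this problem the covariates form $b$ groups. If almost no individual with nonzero covariates is indifferent, some group must have large coefficients. A sequential procedure finds such a group cheaply and concentrates on it. A fixed procedure has to sample all the groups.

## 7. Conclusions

For each population, one convex program gives a design, a sample size, and a prior showing that no sequential procedure does much better in the worst case. The samples can be taken in one parallel batch, or in two if the variances are unknown. Adapting the design to the population can save a factor of order $d$. Adapting it to the observed means saves at most a factor that is free of $d$, once a slack in $\alpha$ and the rounding cost are allowed.

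We have not determined the largest possible gain from sequential sampling, which lies between orders $\log k$ and $\log^3k$, or the best power of $\varepsilon$. We also do not know whether $\gamma=2$ is needed when $k\ge3$ and the variance functions differ.

---

# E-Companion: Technical Proofs

## EC.1. Proofs of Lemma 1 and Theorem 1

For $x\neq0$, the definition of $s_i^2(x)$ gives
$$1/s_i^2(x)=\min\{u^\top M_iu:\ u^\top x=1\}.\tag{EC.1}$$
For a nonsingular design $\xi$ and any design $\xi'$, put
$$t_i'(x):=\frac{x^\top M_i^{-1}M_i'M_i^{-1}x}{s_i^2(x)}=\sum_z\xi_i'(z)\,a_i(x,z).$$

*Proof of Lemma 1.* By (EC.1), $1/s_i^2(x)$ is concave in $M_i$, so $\log s_i(x)$ is convex. Hence
$$\log_+\frac{2D(x)}\delta=\max\Big\{0,\ \max_i\Big[\log s_i(x)+\log\frac{2|Z_i|}{\delta}\Big]\Big\}\tag{EC.2}$$
is convex in the design, and so is $\Psi$.

Each $s_i^2(x)$ is a supremum of continuous functions of $M_i$. By Fatou's lemma, $\Psi$ is therefore lower semicontinuous in $(M_1,\ldots,M_k)$. The tuples arising from designs of size $N$ form the convex hull of a compact set, so a minimizer exists. By Assumption 1, $\Psi$ is finite at nonsingular designs. It is infinite at singular ones, because $s_i(x)=\infty$ outside the range of $M_i$.

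Let $\xi$ be nonsingular with $|\xi|=|\xi'|=N$, and consider the designs $(1-\eta)\xi+\eta\xi'$. At $\eta=0$, the derivative of $\log s_i(x)$ is $(1-t_i'(x))/2$. The difference quotients are bounded uniformly in $x$ for small $\eta$, since the perturbed matrix lies between $(1-\eta)M_i$ and $(1+C\eta)M_i$ for some $C$. The maximum in (EC.2) is almost surely attained by a single term, and by term $i$ with probability $w_i(x)$. By dominated convergence, the derivative of $\Psi$ is
$$\frac12\,\mathbb E\sum_iw_i(X)\big(1-t_i'(X)\big)=\frac12\Big[R(\xi)-\sum_{i,z}\xi_i'(z)g_i(z)\Big].$$
This is nonnegative for every $\xi'$ of size $N$ exactly when (2) holds. ∎

*Proof of Theorem 1.* Take $\xi=\xi^N$. Apply (EC.1) to $\xi'$ with $u=M_i^{-1}x/s_i^2(x)$. This gives $1/s_i'^2(x)\le t_i'(x)/s_i^2(x)$, so $s_i'(x)\ge s_i(x)$ whenever $t_i'(x)\le1$. The events defining the $w_i(x)$ are almost surely disjoint. Consequently,
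$$r'(x)\ge\sum_iw_i(x)\mathbf 1\{t_i'(x)\le1\}\ge r(x)-\sum_iw_i(x)t_i'(x).$$
Take expectations and apply (2). ∎

## EC.2. Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2.* We follow Batson et al. (2012). Let $N_i=\xi_i(\Theta)$, draw $z$ from $\xi_i/N_i$, and put $v=\sqrt{N_i}\,M_i^{-1/2}z/\sigma_i(z)$. Then $\mathbb E\,vv^\top=I$. We choose values $v_1,v_2,\ldots$ of $v$ so that
$$A_n=\sum_{t\le n}v_tv_t^\top+(d-n/2)I$$
is positive definite with $\operatorname{tr}A_n^{-1}\le1$. This holds for $n=0$.

Suppose that it holds for $A=A_n$. Then $A\succeq I$, so $B=A-I/2$ is positive definite. Let
$$\Delta=\operatorname{tr}B^{-1}-\operatorname{tr}A^{-1}=\tfrac12\operatorname{tr}(A^{-1}B^{-1}).$$
The Cauchy–Schwarz inequality and $\operatorname{tr}A^{-1}\le1$ give $\Delta^2\le\frac14\operatorname{tr}(A^{-1}B^{-2})$. Also $\operatorname{tr}B^{-2}-2\Delta=\frac12\operatorname{tr}(A^{-1}B^{-2})$. Therefore
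$$\operatorname{tr}B^{-2}\ge\Delta(2+\Delta)\ge\Delta(1+\operatorname{tr}B^{-1}).$$
Since $\mathbb E\,vv^\top=I$, some value of $v$ satisfies $v^\top B^{-2}v\ge\Delta(1+v^\top B^{-1}v)$. For this value, the Sherman–Morrison formula gives $\operatorname{tr}(B+vv^\top)^{-1}\le\operatorname{tr}B^{-1}-\Delta\le1$. This completes the induction.

At $n=\lceil2N_i\rceil+2d$ we obtain $\sum_tv_tv_t^\top\succeq N_iI$, which is the claim. ∎

*Proof of Theorem 2.* Fix a nonsingular design $\xi^0$ of size 1. Theorem 1 gives $R(\xi^N)\le2R(N\xi^0/2)$, which tends to zero by dominated convergence. Thus the procedure terminates.

Fix $x\ne0$ and a best alternative $i^*$ at $x$. The errors $e_i=x^\top(\hat\beta_i-\beta_i)$ are independent centered normal variables, with variances at most $s_i^2(x)$ by Lemma 2. An incorrect selection requires $e_j-e_{i^*}\ge\delta$ for some $j$. It therefore requires both that $\max_i|e_i|\ge\delta/2$ and that $e_{i^*}$ is not the largest error.

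The first event has probability at most $r(x)$. If the variance functions coincide, the second has conditional probability $1-1/k$ by exchangeability. If $k=2$, it has conditional probability $1/2$ by the symmetry $e\mapsto-e$. Hence $\mathrm{PICS}(\beta)\le\kappa R(\xi^N)\le\alpha$. ∎

## EC.3. Proofs of Theorems 3 and 4

These proofs use Theorem 5, which is proved independently in §EC.4.

*Proof of Theorem 3.* The first two inequalities in (4) follow from the definitions and Theorem 2. If Procedure LD stops at $N$, it takes at most $2N+3kd\le5N$ samples. The last inequality is therefore clear when $N=kd$.

Otherwise $\kappa R(\xi^{N/2})>\alpha$. By Theorem 5, every procedure of size at most $N/(2K)$ has $\sup_\beta\mathrm{PICS}(\beta)>(1-\varepsilon)\alpha/\gamma$. Thus $N\le2Kn_{\rm seq}((1-\varepsilon)\alpha/\gamma)$, which proves (4).

For the upper bound in (5), round any feasible design of (1) by Lemma 2 and argue as in Theorem 2. For the lower bound, take $\varepsilon=1/3$ and $0<N<N^\circ(3\alpha)$. Then $R(\xi^N)>3\alpha$. Since $(1-\varepsilon)\kappa/\gamma\ge1/3$, Theorem 5 gives $n_{\rm seq}(\alpha)\ge N/K$. ∎

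*Proof of Theorem 4.* Lemma 1 of Laurent and Massart (2000) gives $\mathbb P\{\chi^2_\nu\le\nu/2\}\le e^{-\nu/16}$. So $\hat\sigma^2\ge\sigma^2$ for all $J$ variances with probability at least $1-\varepsilon\alpha$.

On this event, the true covariance of each $\hat\beta_i$ is at most the covariance computed from $\hat\sigma^2$. The proof of Theorem 2 then bounds the conditional PICS by $(1-\varepsilon)\alpha$. Exchangeability is not needed, because for $k\ge3$ the estimated variance functions differ almost surely and the procedure uses $\kappa=1$. This proves validity.

Let $L=\lceil\max\hat\sigma^2/\sigma^2\rceil$, with the maximum over the $J$ variances. A sample with variance $\sigma^2$ can be produced by averaging $L$ samples with variance $\hat\sigma^2$ and adding independent noise. Hence $n_{\rm seq}$ for the variances $\hat\sigma^2$ is at most $L$ times $n_{\rm seq}$ for the true variances.

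Since $\mathbb E\exp(\chi_\nu^2/4)=2^{\nu/2}$, the maximum of $J$ such chi-square variables has mean at most $4\log J+2\nu\log2$. Thus $\mathbb EL\le1+2(1/4+2\log2)<5$. Apply (4) conditionally on the first stage and take expectations. ∎

## EC.4. Proof of Theorem 5

Fix any nonsingular design, and draw $\beta_i\sim\mathcal N(0,\lambda^2M_i^{-1})$ independently. Fix a procedure of finite size, whose $t$th sample is from alternative $I_t$ at the point $z_t$. For $x\neq0$, let $p(x)$ be the probability of an incorrect selection at $x$ under this prior. Define
$$t_i(x)=\mathbb E\sum_{t\le T:\,I_t=i}a_i(x,z_t),\qquad\tau(x)=\frac{\lambda^2}{r(x)}\sum_iw_i(x)t_i(x).$$

**Lemma 3.** *For every $\delta>0$ and $x\ne0$,*
$$p(x)\ge r(x)\Big[\tfrac12-4\vartheta-3H\sqrt{\tau(x)/\vartheta}\Big].$$
*If $s_1(x)=\cdots=s_k(x)$, the term $\frac12$ may be replaced by $1-\frac1k$.*

*Proof.* We suppress $x$ from the notation. Let $\phi$, $\Phi$ and $\bar\Phi$ be the standard normal density, distribution function and upper tail. We use two standard facts:

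- **(N1)** $\bar\Phi(y)e^{y^2/2}$ decreases on $[0,\infty)$. In particular, $2\bar\Phi(y)\le e^{-y^2/2}$ there.
- **(N2)** $\phi(y)\le(1+\max\{y,0\})\,\bar\Phi(y)$ for all real $y$.

**Reduction to a conventional R&S problem.** Put
$$Z_i=\frac{x^\top\beta_i}{\lambda s_i},\qquad\beta_i^\perp=\beta_i-\frac{\lambda Z_i}{s_i}M_i^{-1}x.$$
The $Z_i$ are independent standard normal variables. They are uncorrelated with $\beta^\perp$, and hence independent of it. The means at $x$ are $\lambda s_iZ_i$.

Let $P_y$ be the joint law of $\beta^\perp$ and the history of the procedure, given $Z=y$. Let $f_i(y)=P_y\{\hat\imath(x)=i\}$. Let $t_i[y]$ be the expectation defining $t_i$, taken under $P_y$, so that $\mathbb E\,t_i[Z]=t_i$.

Changing $y_i$ to $y_i'$ shifts the mean of alternative $i$ at $z$ by $\lambda(y_i'-y_i)z^\top M_i^{-1}x/s_i$. The Kullback–Leibler divergence between two stopped histories is the expected sum of the divergences of the samples taken (see the proof of Lemma 1 in Kaufmann et al. 2016). Therefore
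$$\mathrm{KL}(P_y\,\|\,P_{y'})=\frac{\lambda^2}{2}\sum_j(y_j-y_j')^2\,t_j[y].\tag{EC.3}$$
By Pinsker's inequality,
$$|f_i(y)-f_i(y')|\le\frac\lambda2\sum_j|y_j-y_j'|\sqrt{t_j[y]}.\tag{EC.4}$$

Let $Z'$ be a further independent standard normal variable, and let $Z^{(i)}$ be $Z$ with its $i$th coordinate replaced by $Z'$. Put
$$s=\max_is_i,\qquad h=\frac{\delta}{2s},\qquad H_0=\frac H{17}=\sqrt{2\log(k/\vartheta)}.$$
Then $2\bar\Phi(h)\le r\le ke^{-h^2/2}$.

**Case 1: $h\ge16H_0$.** We may assume $\tau\le1/2$, since otherwise the claimed bounds are negative. We show that $p\ge r$.

If $s_j<s/2$, then (N1) gives $w_j\le2\bar\Phi(2h)\le e^{-3h^2/2}r\le r/(2k)$. The alternatives with $s_i\ge s/2$ thus carry weight at least $r/2$. One of them, say $i$, must satisfy $\lambda^2t_i\le2\tau\le1$.

The event $E=\{\max_j|Z_j|\le H_0\}$ has probability at least $1-\vartheta\ge1/2$. If $\mathbb P(E,\ \hat\imath(x)=i)\ge1/4$, set $u=-h/4$. Otherwise $\mathbb P(E,\ \hat\imath(x)\ne i)\ge1/4$, and we set $u=h/4$. Let $\tilde Z$ be $Z$ with $u$ added to coordinate $i$. On $E$, the variable $\tilde Z_i$ has the sign of $u$, and
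$$s_i|\tilde Z_i|-\max_{j\ne i}s_j|Z_j|\ge\frac s2\Big(\frac h4-H_0\Big)-sH_0\ge\frac{sh}{32}=\frac\delta{64}.$$
Since $\lambda\ge64$, the selection made under $Z$ is incorrect for the configuration $\tilde Z$ with probability at least $1/4$.

Let $Q$ be the joint law of $Z$, $\beta^\perp$ and the history. Let $\tilde Q$ be the joint law of $\tilde Z$, $\beta^\perp$ and the same history. The chain rule and (EC.3) give
$$\mathrm{KL}(\tilde Q\,\|\,Q)=\frac{u^2}2(1+\lambda^2t_i)\le\frac{h^2}{16}.$$
Incorrect selection has probability $p$ under $Q$ and at least $1/4$ under $\tilde Q$. By data processing, $\mathrm{KL}(\tilde Q\,\|\,Q)\ge\frac14\log(1/p)-\log2$. Hence
$$p\ge e^{-h^2/4}/16\ge ke^{-h^2/2}\ge r.$$

In the remaining cases $h<16H_0$, and (N1) gives
$$\mathbb P\Big\{\max_j|Z_j|>H\Big\}\le ke^{-(H^2-h^2)/2}\cdot2\bar\Phi(h)\le\vartheta r.\tag{EC.5}$$

**Case 2: $h<16H_0$, arbitrary $s_i$.** Write $D=\max_is_i|Z_i|$. Choose $m\ge\delta/2$ with $\mathbb P\{D\ge m\}=(1-\vartheta)r$, and let $q_i=\mathbb P\{s_i|Z_i|\ge m\}$. By independence,
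$$w_i\ge q_i\,\mathbb P\Big\{\max_{j\ne i}s_j|Z_j|<m\Big\}\ge\vartheta q_i.\tag{EC.6}$$
Let $B_i=\max\{\delta/2,\ \max_{j\ne i}s_j|Z_j|\}/s_i$. This variable is independent of $Z_i$, and $w_i=\mathbb P\{|Z_i|\ge B_i\}$.

Put $\eta=2/\lambda=\vartheta/(2H^2)$. For $0\le y\le H$, (N2) gives
$$\mathbb P\{y\le|Z_i|<(1+\eta)y\}\le2\eta y\phi(y)\le\vartheta\,\mathbb P\{|Z_i|\ge y\}.\tag{EC.7}$$
Define the disjoint events
$$G_i=\{(1+\eta)B_i\le|Z_i|\le H,\ \ s_i|Z_i|\ge m\}.$$
By the choice of $m$, (EC.5) and (EC.7),
$$(1-3\vartheta)r\le\sum_i\mathbb P(G_i)\le r.$$

On $G_i$, the mean $\lambda s_iZ_i$ exceeds every other mean in absolute value by at least $\lambda\eta s_iB_i\ge\delta$. So only $i$ is correct if $Z_i>0$, and $i$ is incorrect if $Z_i<0$. Thus
$$p\ge\sum_i\mathbb E\Big[\mathbf 1_{G_i}\big(\mathbf 1\{Z_i>0\}(1-f_i(Z))+\mathbf 1\{Z_i<0\}f_i(Z)\big)\Big].$$
Replace $f_i(Z)$ by $f_i(Z^{(i)})$. Changing the sign of $Z_i$ affects neither $G_i$ nor $Z^{(i)}$, so the sum becomes $\frac12\sum_i\mathbb P(G_i)$.

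By (EC.4) with $y=Z^{(i)}$ and the Cauchy–Schwarz inequality, the replacement changes the sum by at most
$$\frac\lambda2\Big(\sum_i\mathbb E\big[\mathbf 1_{G_i}(Z_i-Z')^2\big]\Big)^{1/2}\Big(\sum_i\mathbb E\big[\mathbf 1_{G_i}\,t_i[Z^{(i)}]\big]\Big)^{1/2}.$$
The first sum is at most $(H^2+1)r$. The event $G_i$ lies in $\{s_i|Z_i|\ge m\}$, which is independent of $Z^{(i)}$. By (EC.6), the second sum is therefore at most $\sum_iq_it_i\le r\tau/(\lambda^2\vartheta)$. Consequently,
$$p\ge r\Big[\tfrac12-\tfrac32\vartheta-H\sqrt{\tau/\vartheta}\Big].$$

**Case 3: $h<16H_0$ and all $s_i=s$.** Now $w_i=r/k$ and $\tau=\lambda^2\sum_it_i/k$. Let $W=\arg\max_iZ_i$ and $\zeta=\vartheta/(2H)$. Since $\lambda s\zeta=2Hs\ge\delta$, only $W$ is correct whenever $Z_W$ leads the other coordinates by at least $\zeta$.

For $y\le H$, (N2) gives
$$\mathbb P\{y\le Z_i<y+\zeta\}\le\zeta(1+H+\zeta)\bar\Phi(y)\le\vartheta\bar\Phi(y).$$
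Apply this with $y=\max_{j\ne i}Z_j$, sum over $i$, and use (EC.5). It follows that the lead is below $\zeta$ with probability at most $2\vartheta$. Hence
$$p\ge1-\mathbb Ef_W(Z)-2\vartheta.\tag{EC.8}$$

Let $U$ be an independent uniform index in $\{1,\ldots,k\}$, and let $Z^*$ be $Z$ with coordinates $W$ and $U$ exchanged. Here $W$ still denotes the maximizer for $Z$. By exchangeability,
$$\mathbb Ef_W(Z^*)=\frac1k\sum_{i,j}\mathbb E\big[\mathbf 1\{W=j\}f_i(Z)\big]=\frac1k.$$

Choose $m$ with $\Phi(m)^k=\vartheta$. Then $k\bar\Phi(m)\le\log(1/\vartheta)\le1/\vartheta$. The event $G=\{\max_j|Z_j|\le H,\ Z_W\ge m\}$ has probability at least $1-2\vartheta$. Compare both $Z$ and $Z^*$ with $y=Z^{(W)}$ in (EC.4). On $G$ this gives
$$|f_W(Z)-f_W(Z^*)|\le\lambda(H+|Z'|)\sqrt{t_W[Z^{(W)}]}+\lambda H\sqrt{t_U[Z^{(W)}]}.$$
The event $G\cap\{W=i\}$ lies in $\{Z_i\ge m\}$, which is independent of $(Z^{(i)},U)$. Therefore both $\mathbb E[\mathbf 1_G\,t_W[Z^{(W)}]]$ and $\mathbb E[\mathbf 1_G\,t_U[Z^{(W)}]]$ are at most
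$$\bar\Phi(m)\sum_it_i\le\frac{\tau}{\lambda^2\vartheta}.$$
The Cauchy–Schwarz inequality now yields
$$\mathbb Ef_W(Z)\le\frac1k+2\vartheta+(2H+1)\sqrt{\tau/\vartheta}.$$
With (EC.8), this gives $p\ge1-1/k-4\vartheta-3H\sqrt{\tau/\vartheta}$. The claim follows because $p\ge0$ and $r\le1$. ∎

*Proof of Theorem 5.* Apply Lemma 3 to $\xi^N$ and a procedure of size $n\le N/K$. The prior does not depend on $x$, so Tonelli's theorem and (2) give
$$\mathbb E[r(X)\tau(X)]=\lambda^2\,\mathbb E\sum_{t\le T}g_{I_t}(z_t)\le\frac{\lambda^2n}{N}R(\xi^N)\le\frac{\lambda^2}{K}R(\xi^N).$$
By the Cauchy–Schwarz inequality, $\mathbb E[r(X)\sqrt{\tau(X)}]\le\lambda R(\xi^N)/\sqrt K$. The constants in (3) satisfy $3H\lambda/\sqrt{K\vartheta}=\vartheta$.

If the variance functions coincide, so do the $s_i(x)$. Lemma 3 therefore holds with leading term $\kappa/\gamma$ in every case. Averaging over $X$ gives
$$\mathbb E\,\mathrm{PICS}(\beta)\ge\Big(\frac\kappa\gamma-5\vartheta\Big)R(\xi^N)\ge(1-\varepsilon)\frac\kappa\gamma R(\xi^N).\qquad∎$$

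## EC.5. Proof of Theorem 6

Each $s_i(x)$ is log-convex in the design, so $\mathbb ED(X)$ is convex. As in Lemma 1, it has a nonsingular minimizer among designs of size $N$. By scaling, the minimum is $V_N=V/\sqrt N$.

For the upper bound, take $N=n/4$ and round by Lemma 2. This uses at most $n/2+3kd\le n$ samples. The opportunity cost of selecting the largest fitted mean is at most twice the largest estimation error. Its mean is therefore at most $2V_N=4V/\sqrt n$.

For the lower bound, take $\varepsilon=1/2$ in (3) and $N=Kn$. Regard $w_i$, $r$, $\tau$ and $p$ as functions of $\delta$, and put
$$\bar w_i(x)=\mathbb E\big[D(x)\,\mathbf 1\{s_i(x)|Z_i|=D(x)\}\big]=\frac12\int_0^\infty w_i(x)\,d\delta.$$
Differentiating as in Lemma 1 shows that the minimizer satisfies $\mathbb E[\bar w_i(X)a_i(X,z)]\le V_N/N$ for all $i$ and $z$. The prior and the $t_i(x)$ do not depend on $\delta$. Hence, for any procedure of size at most $n$,
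$$\int_0^\infty\mathbb E\,r(X)\,d\delta=2V_N,\qquad\int_0^\infty\mathbb E[r(X)\tau(X)]\,d\delta\le\frac{2\lambda^2V_N}{K}.$$
The prior mean of the opportunity cost is $\int_0^\infty\mathbb E\,p(X)\,d\delta$. By Lemma 3 and the Cauchy–Schwarz inequality, it is at least
$$2V_N\Big(\frac12-5\vartheta\Big)=\frac{V}{2\sqrt{Kn}}.\qquad∎$$

## EC.6. Proof of Theorem 7

**The problem.** Let $q$ be a large integer and $d=bq$. Index the unit vectors $e_{lj}$ by a group $l\le b$ and a position $j\le q$. Let $\delta=1$, let all variances equal $\sigma^2=b^{15}/8$, and put $\rho=2\alpha/(1-\varepsilon)<1$.

With probability $1-\rho$, $X=0$. Otherwise $X$ has one of two types.

- *Simple*, with conditional probability $1-1/b$. Here $X=b^3e_{lj}$ with $(l,j)$ uniform.
- *Mixed*, with conditional probability $1/b$. Here $X=\sum_{l=1}^bU_lS_le_{lj_l}$, where the $j_l$ are uniform positions and the $S_l$ are uniform signs. With probability $1/2$, all $U_l$ equal 1. Otherwise one uniformly chosen $U_l$ is uniform on $[1,b^2]$ and the rest equal 1. All these choices are independent.

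Let $\Theta$ be the support of $X$. Its points have norm at most $b^3$. Write $\theta=\beta_1-\beta_2$.

**A sequential procedure.** Let $m_l=q^{-1}\sum_j\min\{|\theta_{lj}|,b\}$. In a pilot stage, sample positions at random in each group and replicate at the corresponding simple points. The function $\min\{|\cdot|,b\}$ is bounded and 1-Lipschitz. So a number of samples depending only on $b$ estimates all the $m_l$ to within $1/16$, simultaneously, with probability at least $1/2$.

Let $\hat l$ have the largest estimate. Take $b$ fresh samples of each alternative at each of the $q$ points $b^3e_{\hat lj}$. At these points, select the alternative with the larger sample mean. Everywhere else, select by a fair coin. For large $q$ the procedure uses at most $3bq$ samples. Its error probability is at most $1/2$ at every $x$, and it is zero at $x=0$.

We claim that $\mathrm{PICS}(\beta)\le\rho(1/2-\varepsilon)$ for all $\beta$.

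*Suppose that some $m_l\ge1/4$.* Then $m_{\hat l}\ge1/8$ with probability at least $1/2$. The estimator of $\theta_{\hat lj}$ has standard deviation $b^4/2$, and $\Phi(y)-1/2\ge y/3$ on $[0,1]$. The error probability at $b^3e_{\hat lj}$ is therefore at most
$$\frac12-\frac{2\min\{|\theta_{\hat lj}|,b\}}{3b^4}.$$
These points have total probability at least $\rho/(2b)$. Hence $\mathrm{PICS}(\beta)\le\rho/2-\rho/(48b^5)$, which proves the claim in this case.

*Suppose that all $m_l<1/4$.* For a mixed individual, the variables $v_l=\theta_{lj_l}$ are independent. Call $v_l$ *large* if $|v_l|\ge1$, and let $p_l$ be the probability of this event. Markov's inequality gives $p_l<1/4$ and $\mathbb P\{\max_l|v_l|>b\}\le1/4$. The number of large entries is odd with probability $\frac12[1-\prod_l(1-2p_l)]\le\frac12$.

So with probability at least $1/4$, all $|v_l|\le b$ and the number of large entries is not one. We show that, given such $v$,
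$$\mathbb P\{|X^\top\theta|<1\}\ge\frac1{8b^4}.\tag{EC.9}$$

If no entry is large, flip the signs $S_l$ one at a time. The sum $\sum_lS_lv_l$ moves to its negative in steps shorter than 2. So one of the $b$ sums before the last flip has absolute value below 1. These sums have the same distribution, so $\mathbb P\{|\sum_lS_lv_l|<1\}\ge1/b$. Since all $U_l=1$ with probability $1/2$, (EC.9) follows.

If at least two entries are large, let $l'$ index the second largest in absolute value, and put $A=\sum_{l\ne l'}S_lv_l$. By symmetry of the signs, with probability at least $1/4$ we have $|A|\ge|v_{l'}|$ and $S_{l'}v_{l'}$ opposite in sign to $A$. In that event $|A|/|v_{l'}|\in[1,b^2]$.

Independently, $U_{l'}$ is the random multiplier with probability $1/(2b)$. It then falls within $1/b$ of $|A|/|v_{l'}|$ with probability at least $b^{-3}$, and this gives $|X^\top\theta|<1$. Thus (EC.9) holds again.

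The individuals with $X\ne0$ and $|X^\top\theta|<1$ therefore have probability at least $\rho/(32b^5)=2\rho\varepsilon$. Either selection is correct for them, which proves the claim.

Since $\rho(1/2-\varepsilon)\le\rho(1-\varepsilon)^2/2=(1-\varepsilon)\alpha$ and $kd=2bq$, we conclude that
$$n_{\rm seq}((1-\varepsilon)\alpha)+kd\le5bq.\tag{EC.10}$$

**Fixed procedures.** Let $\beta_2=0$ and choose a group $L$ uniformly. Set $|\theta_{lj}|=2$ for $l=L$ and $|\theta_{lj}|=b^{-3}$ otherwise, with independent uniform signs. Every nonzero $x\in\Theta$ then has $|x^\top\theta|\ge1$. The correct selection is determined by the sign of a single entry. That entry is $\theta_{lj}$ for the simple individual $b^3e_{lj}$, and $\theta_{Lj_L}$ for a mixed individual.

Consider a fixed procedure with $n$ samples, and let $F_{lj}$ be the diagonal entries of its information matrix for alternative 1. Then $\sum_{l,j}F_{lj}\le nb^6/\sigma^2=8n/b^9$. The average of $\sqrt{F_{lj}}$ is thus at most
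$$\omega:=\sqrt{\frac{8n}{b^{10}q}}.$$

Given $L$ and all other entries, Pinsker's inequality shows that any guess of the sign of $\theta_{lj}$ errs with probability at least $\frac12-\frac12|\theta_{lj}|\sqrt{F_{lj}}$. For each fixed $(l,j)$ we have $\mathbb E|\theta_{lj}|\le3/b$. Mixed individuals have conditional probability $1/b$, and their deciding entry is uniformly located with magnitude 2. Hence
$$\mathbb E\,\mathrm{PICS}(\beta)\ge\rho\Big(\frac12-\frac{5\omega}{2b}\Big).$$

For this to be at most $\alpha=\rho(1-\varepsilon)/2$, we need $\omega\ge b\varepsilon/5=1/(320b^4)$. Therefore $n_{\rm fix}(\alpha)\ge10^{-6}b^2q$. Together with (EC.10) and $b=(64\varepsilon)^{-1/5}$, this proves the theorem. ∎
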